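# Shrinking Certifiably Robust L-infinity Distance Nets: A log log d Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022a) showed that an $\ell_\infty$-distance net with one hidden neuron per sample certifies any $r$-separated dataset of $n$ points at the full radius $r$. In practice one certifies a smaller radius $\epsilon$. We ask how large the slack $r/\epsilon$ must be before a much smaller net suffices. For a wide range of input dimensions $d$, the answer is of order $\log\log d$. (i) If $r/\epsilon=o(\log\log d)$, some datasets require $n^{1-o(1)}$ neurons at every depth, even for 51% certified accuracy. Counting parameters gives only about $\sqrt n$. (ii) If $r/\epsilon=\Omega(\log\log d)$, five layers and $n^{1-\Omega(1)}$ neurons always suffice. When $r/\epsilon\gg\log\log d$ and $d=n^{o(1)}$, the optimal size is $n^{1/2+o(1)}$. The lower bound rests on a compression theorem: under a suitable input distribution, every neuron can discard all but $n^{o(1)}$ of its inputs, and the resulting errors do not accumulate across layers.

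## 1 Introduction

A classifier is certifiably robust at an input if one can prove that no small perturbation changes its prediction. Lipschitz networks give the simplest proofs of this kind, since a large output margin is already a certificate. For $\ell_\infty$ perturbations, a successful example is the $\ell_\infty$-distance net (Zhang et al., 2021), which is 1-Lipschitz for every choice of weights.

Zhang et al. (2022a) explained part of this success by an expressivity theorem. If samples with different labels are more than $2r$ apart, a two-layer net with $n$ hidden neurons certifies all $n$ samples at radius $r$. The neurons can also be spread over $L$ layers of width about $n/L$. Both constructions implement the nearest neighbor rule and spend one neuron on each sample.

There are two reasons to hope for much smaller nets. First, a deep net with $N$ neurons can have about $N^2$ weights, so $\sqrt n$ neurons have room for $n$ labels. Second, the full radius is not needed. Zhang et al. (2022a) point out that the standard radius $\epsilon$ is below the separation of common datasets: their figures give $r/\epsilon\approx1.2$ on MNIST and $r/\epsilon\approx3.4$ on CIFAR-10. Their construction makes no use of this slack. How much slack is needed to save a polynomial factor in the number of neurons?

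In this paper, we show that no constant slack is enough and that the threshold is $r/\epsilon\asymp\log\log d$. Below the threshold, the nearest neighbor construction is optimal up to a factor $n^{o(1)}$ among nets of all depths. The obstacle is that most of the $N^2$ weights cannot contribute to a margin. We exhibit a distribution on which every net is determined, up to an error smaller than the required margin, by $n^{o(1)}$ bits per neuron.

Above the threshold, the weights become usable. We give a five-layer construction in which a single neuron certifies polynomially many samples, each lying in a different box. As the slack grows, its size approaches the square-root limit set by counting parameters.

## 2 Preliminary

An $\ell_\infty$-distance neuron maps the previous layer $\boldsymbol h$ to $\|\boldsymbol h-\boldsymbol w\|_\infty+b$. A net is a composition of layers of such neurons, and its *size* is the total number of neurons. We place no restriction on depth or weights.

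We consider two classes, so the last layer has two logits. The *margin* at a labeled sample is the correct logit minus the other one. The sample is *certified at radius $\epsilon$* if its margin exceeds $2\epsilon$.

**Definition 2.1.** A dataset is *$r$-separated* (Yang et al., 2020) if samples with different labels have $\ell_\infty$-distance greater than $2r$. For $0<\epsilon\le r$, let $\mathsf N=\mathsf N(n,d,r,\epsilon)$ be the least $N$ such that every $r$-separated dataset of $n$ points in $[0,1]^d$ is fully certified at radius $\epsilon$ by a net of size at most $N$. We call $s=r/\epsilon$ the *slack*.

Theorem 3.2 of Zhang et al. (2022a) gives $\mathsf N\le n+2$, with two layers. We will move between neurons and maxima using the next proposition. Part (a) is the large-weight device from their proof.

**Proposition 2.2.**

(a) On a bounded domain, one neuron can compute $\max_{i\in J}(\sigma_ih_i+c_i)$ for any nonempty index set $J$, signs $\sigma_i$ and constants $c_i$.

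(b) Let $g_1,\dots,g_N$ be the neurons of a net, listed layer by layer. Let $R>0$ and $Q\in\mathbb N$. There is a *normal form* $f_1,\dots,f_N$ satisfying
$$|f_i|\le R,\qquad |g_i-g_i(\boldsymbol 0)-f_i|\le i/Q\qquad\text{on }[-R,R]^d,$$
in which each $f_i$ is a maximum of *terms* $h+c$. Here $h\in\{\pm x_1,\dots,\pm x_d,\pm f_1,\dots,\pm f_{i-1}\}$, each $h$ occurs at most once, and $c\in Q^{-1}\mathbb Z\cap[-2R,0]$.

*Proof.* (a) Take $w_i=-\sigma_i(C+c_i)$ for $i\in J$, $w_i=0$ otherwise, and $b=-C$, with $C$ large.

(b) The centered neuron $g_i-g_i(\boldsymbol 0)$ is a maximum of terms $h+c$, where $\pm h$ is an input or an earlier centered neuron. Each $h$ vanishes at $\boldsymbol 0$, so the largest $c$ is $0$. Since $|h|\le R$ on the cube, terms with $c<-2R$ can be dropped. Round the other constants up to $Q^{-1}\mathbb Z$. Each neuron adds at most $1/Q$ to the error. The rounded functions are 1-Lipschitz and vanish at $\boldsymbol 0$, so $|f_i|\le R$. ∎

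## 3 Size of $\ell_\infty$-distance Nets in Robust Classification

Our main result is a lower bound that holds at every depth.

**Theorem 3.1.** Let $n$ exceed an absolute constant, and let $2\le d\le n$ and $r\le 2/5$. Let $k\ge s/2$ be an integer, and suppose that
$$\lambda:=\Big(\frac{\ln d}{12\ln\ln n}\Big)^{1/k}\ge60 .$$
Then there is an $r$-separated dataset of $n$ points in $[0,1]^d$ on which every $\ell_\infty$-distance net of size at most $n^{1-60/\lambda}$ has certified accuracy below 51% at radius $\epsilon$.

The upper bound has a similar dependence on $d$ and $s$.

**Theorem 3.2.** Let $2\le d\le n$ and $r\le 1/2$. Let $k\ge1$ be an integer with $s>4k-1$, and put $\Lambda=(\log_2 4d)^{1/k}$. Every $r$-separated dataset of $n$ points in $[0,1]^d$ is fully certified at radius $\epsilon$ by a net with at most five layers and size
$$O\Big(n\Big(\frac{d^2}{rn}\Big)^{1/(1+\Lambda)}\log^2n\Big).$$
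The implied constant is absolute.

Together, the two theorems locate the threshold.

**Corollary 3.3.** Fix $r\le2/5$. Let $n\to\infty$ with $e^{(\ln\ln n)^2}\le d\le n^{0.49}$ and $1\le s\le n$.

1. $\mathsf N=n^{1-o(1)}$ if and only if $s=o(\log\log d)$.
2. If $s/\log\log d\to\infty$ and $d=n^{o(1)}$, then $\mathsf N=n^{1/2+o(1)}$.

Section 4 explains the arguments, and Appendices A–C give complete proofs.

**Remark 3.4.** The theorems also measure what a constant slack does save. Fix $r\le 2/5$, $s\ge8$ and $0<\gamma<1/2$, and let $d=\lfloor n^\gamma\rfloor$. Then
$$(\ln n)^{1-1/\lfloor s/4\rfloor-o(1)}\le\ln\frac n{\mathsf N}\le(\ln n)^{1-1/\lceil s/2\rceil+o(1)} .$$
The saving $n/\mathsf N$ is thus larger than every power of $\log n$ and smaller than every power of $n$.

Theorem 3.1 has two further consequences. First, in the range of Corollary 3.3, an $L$-layer net needs width $n^{1-o(1)}/L$ at any constant slack. So the leading term of the width bound of Zhang et al. (2022a, Remark 3.3) is nearly optimal, even for certifying 1% of the radius. Second, large dimension is not essential. For every fixed $s$ and $\eta>0$, a dimension polylogarithmic in $n$ already forces $n^{1-\eta}$ neurons.

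## 4 Investigating the Role of the Slack

### 4.1 Why a Small Slack Does Not Help

Let $n,d,k,\lambda$ be as in Theorem 3.1. We use a two-sided version of the distribution that Andoni et al. (2008) introduced for near neighbor search. Let
$$\Omega=\{\pm(j+\tfrac12):0\le j\le k\},\qquad p_0=(\ln n)^{-3},\qquad p_j=p_{j-1}^{\lambda}.$$
The symbols $\pm(j+\frac12)$ have *level* $j$. The measure $\pi$ gives mass $p_j$ to each symbol of level $j\ge1$, and divides the remaining mass equally between $\pm\frac12$. Put $\mu=\pi^{\otimes d}$.

Our choice of $\lambda$ makes $p_k=d^{-1/4}$, so independent samples from $\mu$ are almost always at distance $2k+1$. In these units, certification requires a margin slightly above $1$. The next proposition says that, to within $1$, there are few different nets. We use normal forms with $R=k+\frac12$ and $Q=8kn$.

**Proposition 4.1** (Compression). For every $N\le n$ there is a family of at most $\exp(O(Nn^{56/\lambda}\ln^2n))$ tuples $(Z,v_1,\dots,v_N)$, where $Z\subseteq\Omega^d$, $\mu(Z)\ge1-4/n$ and $v_i:Z\to Q^{-1}\mathbb Z$, with the following property. For every normal form $f_1,\dots,f_N$, some tuple in the family satisfies
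$$v_i\le f_i\le v_i+1\quad\text{on }Z,\ \text{for all }i.$$

For example, $\max_ix_i$ typically equals $k+\frac12$. Finding this value takes about $d^{1/4}$ coordinates, while finding the value $k-\frac12$ takes only about $d^{1/(4\lambda)}$. Pruning each neuron separately in this way would lose $1$ per layer. The proposition loses $1$ in total.

*Proof sketch.* Call $\boldsymbol x,\boldsymbol y\in\Omega^d$ *adjacent* if $\|\boldsymbol x-\boldsymbol y\|_\infty\le1$; this includes $\boldsymbol x=\boldsymbol y$. For each neuron we maintain bounds $v\le f\le u$ such that
$$u(\boldsymbol x)\le v(\boldsymbol y)+1\quad\text{for all adjacent }\boldsymbol x,\boldsymbol y\in Z.\tag{1}$$
At a new neuron, $v$ is the maximum over a short list of its terms. The upper bound $u$ is the maximum over *all possible* terms that satisfy (1) after a tiny set of inputs is deleted. Hence the short list determines $u$ as well.

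We must choose the list so that every true term qualifies. If a term fails, its violations of (1) cannot be removed by a tiny deletion. We prove that the term then exceeds all listed terms on an $n^{-O(1/\lambda)}$ fraction of the unit cubes of $\Omega^d$, under a suitable measure on cubes. On any one cube, a random term exceeds $m$ other random terms with probability at most $1/(m+1)$. Repeated sampling therefore gives a list of length $n^{O(1/\lambda)}$.

Theorem 3.1 follows because a family of size $e^{o(n)}$ cannot fit $n$ random labels.

### 4.2 Our Construction

Fix a target margin $\tau>2\epsilon$. A *detector* for a set of samples of one class is a function that is at least $\tau$ on that set and at most $0$ on all samples of the other class. If every sample is covered by a detector, taking each logit to be the maximum of the detectors of its class certifies the dataset.

*Proof sketch of Theorem 3.2.* Suppose $M$ boxes are pairwise $2\tau$ apart and each contains $b$ samples of one class. We build $O(Md/r)$ neurons, each of which compares one coordinate with one threshold and is switched off in all boxes but one. A single later neuron can then test for a different sample in every box. So $b$ further neurons cover all $Mb$ samples.

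The boxes come from the dichotomy of Indyk (2001). Either half of a point set lies in a ball of radius $(2k-1)\tau$, or some coordinate slab of width $2\tau$ splits the set while discarding few points. In the first case, the slack allows one detector to cover the ball. In the second case, we recurse on both sides.

## 5 Related Work

**$\ell_\infty$-distance nets.** Zhang et al. (2021) introduced the architecture and proved Lipschitz-universal approximation. The closest result to ours is the size-$O(n)$ construction of Zhang et al. (2022a). Zhang et al. (2022b) related these nets to Boolean circuits and used circuit counting to bound the depth of MaxMin networks. We know of no published lower bound on $\mathsf N$ beyond what parameter counting gives, and no published trade-off between $\mathsf N$ and the slack.

**Robust memorization.** For ReLU networks, Li et al. (2022), Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025) bound the width and the number of parameters needed to fit separated data robustly. The last two papers track the ratio of radius to separation. Bubeck and Sellke (2021) show that smooth interpolation in the Euclidean norm requires about $nd$ parameters. Even a bound of $nd$ parameters yields only about $\sqrt{nd}$ neurons in a deep net.

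**Near neighbor search in $\ell_\infty$.** The quantity $\log\log d$ comes from the data structure of Indyk (2001). Andoni et al. (2008) proved it optimal for decision trees, and Panigrahy et al. (2010) obtained related cell-probe bounds through metric expansion. These lower bounds restrict how much of the data structure a query reads. They do not apply to a net, which reads all its weights on every input. Lemma B.1 is a form of Indyk's separator lemma. We discard the slab, as in metric Ramsey theory (Bartal et al., 2005). Square-root savings for Boolean circuits of unbounded fan-in are classical (Dančík, 1996).

**Proof techniques.** Replacing gates one at a time by approximators is the method of Razborov (1985); see Pudlák (1997) and Jukna (1999) for real-valued gates and large fan-in. Our sampling step follows Clarkson (1995), and the final count is a compression argument (cf. Arora et al., 2018). Lemma A.1 is a weighted variant of global hypercontractivity (Keevash et al., 2019), proved by the tensorization strategy of Keller et al. (2023). Lemma A.2 combines it with the extraction of a spread distribution, as in Alweiss et al. (2021). That lemma is similar in spirit to the removal lemma for product graphs of Friedgut and Regev (2018).

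## 6 Conclusion

For margin-based certification with $\ell_\infty$-distance nets, one neuron per sample is nearly optimal until the radius is reduced by a factor of order $\log\log d$. Beyond that point, five layers give a polynomial saving.

These results are asymptotic and worst-case, and give no numerical bound for a particular benchmark. They concern the margin certificate, so a smaller net might be robust without being certified. Two quantitative questions remain. One is the exact exponent of $\mathsf N$ when $s=\Theta(\log\log d)$. The other is to close the gap between $s/4$ and $s/2$ in Remark 3.4.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.
- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
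- Y. Bartal, N. Linial, M. Mendel, A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 2005.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- V. Dančík. Complexity of Boolean functions over bases with unbounded fan-in gates. *Information Processing Letters*, 1996.
- A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- E. Friedgut, O. Regev. Kneser graphs are like Swiss cheese. *Discrete Analysis*, 2018.
- P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*, 2001.
- S. Jukna. Combinatorics of monotone computations. *Combinatorica*, 1999.
- P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568, 2019.
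- N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.
- Y. Kim, C. Moon, C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: Perspective of expressive power. *NeurIPS*, 2022.
- R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
- P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 1997.
- A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.
- Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri. A closer look at accuracy vs. robustness. *NeurIPS*, 2020.
- L. Yu, X.-S. Gao, L. Zhang. Optimal robust memorization with ReLU neural networks. *ICLR*, 2024.
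- B. Zhang, T. Cai, Z. Lu, D. He, L. Wang. Towards certifying L-infinity robustness using neural networks with L-inf-dist neurons. *ICML*, 2021.
- B. Zhang, D. Jiang, D. He, L. Wang. Boosting the certified robustness of L-infinity distance nets. *ICLR*, 2022a.
- B. Zhang, D. Jiang, D. He, L. Wang. Rethinking Lipschitz neural networks and certified robustness: A Boolean function perspective. *NeurIPS*, 2022b.

## A Proof of Theorem 3.1

We use the notation of Section 4.1. The assumptions $\lambda\ge60$ and $d\le n$ imply
$$k\le\ln\ln n,\qquad d\ge(\ln n)^{720},\qquad n^{1/\lambda}\ge(\ln n)^{12}.\tag{2}$$
All estimates for large $n$ below are uniform in $d$ and $k$.

### A.1 An Inequality for Spread Functions

Let $E$ be the averaging operator on $L^2(\Omega,\pi)$. We write $\preceq$ for the positive semidefinite order, and recall that $0\preceq A\preceq B$ implies $A^{\otimes m}\preceq B^{\otimes m}$.

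**Lemma A.1.** Let $q\ge4$ be even, $D\ge1$, and $L:\Omega\to[1,\infty)$. Let $\Delta$ be self-adjoint and positive semidefinite on $L^2(\pi)$, with $\Delta1=0$. Suppose that
$$\|\Delta\|\le\frac1{2q^2},\qquad\text{and that}\quad|\varphi|\le L\ \text{ implies }\ |\Delta\varphi|\le\frac1q\ \text{ pointwise}.\tag{3}$$
Call $f:\Omega^m\to[0,D]$ *spread* if
$$\mathbb E[f\mid\boldsymbol x_J=\boldsymbol a]\le\prod_{i\in J}L(a_i)\qquad\text{for all }J\subseteq[m]\text{ and }\boldsymbol a\in\Omega^J .$$
Then, with $T=E+\Delta$, every spread $f$ satisfies $\langle f,T^{\otimes m}f\rangle\le D^{2/q}$.

*Proof.* **One coordinate.** Let $\varphi$ map $\Omega$ to a real Hilbert space, and put $u=E\varphi$ and $Y=\Delta\varphi$. Then $\mathbb EY=0$. Expand $\|u+Y\|^q=(\|u\|^2+2\langle u,Y\rangle+\|Y\|^2)^{q/2}$. The part linear in $Y$ has mean zero. The parts of higher degree sum to at most
$$\sum_{j=2}^q\binom qj\|u\|^{q-j}\|Y\|^j\le\sum_{j=2}^q\frac{\|u\|^{q-j}\|qY\|^j}{j!}\le\|u\|^{q-2}\|qY\|^2+\|qY\|^q .$$
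Since $\|u\|^q+\|u\|^{q-2}\mathbb E\|qY\|^2\le(\|u\|^2+\mathbb E\|qY\|^2)^{q/2}$, we obtain
$$\mathbb E\|T\varphi\|^q\le\big(\mathbb E\|(E+q\Delta)\varphi\|^2\big)^{q/2}+\mathbb E\|q\Delta\varphi\|^q.\tag{4}$$

**Tensorization.** For $S\subseteq[m]$, obtain $h_S$ from $f$ by applying $q\Delta$ in the coordinates of $S$ and $E+q\Delta$ in the others. Let $\rho_S(\boldsymbol x_S)=\|h_S(\boldsymbol x_S,\cdot)\|_2$.

Apply (4) to coordinates $1,\dots,m$ in turn. Before step $i$ there is one summand for each $S\subseteq[i-1]$. For that summand, use the Hilbert space $L^2(\Omega^{[i-1]\setminus S})$, holding fixed the coordinates in $S$ and those after $i$. The two terms of (4) give the summands for $S$ and $S\cup\{i\}$. After $m$ steps,
$$\|T^{\otimes m}f\|_q^q\le\sum_{S\subseteq[m]}\mathbb E\rho_S^q.\tag{5}$$

**Bounding the sum.** Let $A<\infty$ be the supremum of $\langle f,T^{\otimes m'}f\rangle$ over spread functions in dimensions $0\le m'\le m$. Let $f$ be spread. For $\boldsymbol b\in\Omega^S$, the function $f_{\boldsymbol b}=f(\boldsymbol b,\cdot)/\prod_{i\in S}L(b_i)$ is also spread.

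The second condition in (3) says that the matrix of $\Delta$ satisfies $\sum_b|q\Delta(a,b)|L(b)\le1$ for all $a$. Hence applying $q\Delta$ in the coordinates of $S$ and fixing $\boldsymbol x_S$ gives a linear combination of the $f_{\boldsymbol b}$ whose coefficients have absolute sum at most $1$. Since $(E+q\Delta)^2=E+q^2\Delta^2\preceq T$, the triangle inequality gives $\rho_S\le\sqrt A$. Moreover,
$$\sum_S\mathbb E\rho_S^2=\langle f,(E+2q^2\Delta^2)^{\otimes m}f\rangle\le\langle f,T^{\otimes m}f\rangle\le A .$$
So (5) yields $\|T^{\otimes m}f\|_q\le\sqrt A$.

We have $0\le f\le D$, and $\mathbb Ef\le1$ by taking $J=\emptyset$. Thus $\|f\|_{q/(q-1)}\le D^{1/q}$, and Hölder's inequality gives $\langle f,T^{\otimes m}f\rangle\le D^{1/q}\sqrt A$. The same argument applies in every dimension $m'\le m$. Hence $A\le D^{1/q}\sqrt A$, which proves the lemma. ∎

### A.2 Adjacent Sets Share Many Cubes

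Let $\Gamma=\{-k,\dots,k\}$. The *cube* with center $\boldsymbol z\in\Gamma^d$ consists of the points of $\Omega^d$ within distance $\frac12$ of $\boldsymbol z$. Any two points of a cube are adjacent.

We define a measure on centers by random rounding. Draw $a\sim\pi$. If $a$ has level $j<k$, round it away from zero with probability $p_j$, and toward zero otherwise. At level $k$, always round toward zero. Let $\nu$ be the law of the resulting $z\in\Gamma$. For large $n$,
$$\pi(\pm\tfrac12)\ge\tfrac13,\qquad\nu(0)\ge\tfrac12,\qquad\nu(\pm j)\ge p_{j-1}^2\quad(1\le j\le k).$$

A set $C\subseteq\Omega^d$ *covers* a collection of pairs if every pair has a member in $C$.

**Lemma A.2.** Let $X,Y\subseteq\Omega^d$. Suppose that no set of $\mu$-measure at most $n^{-7}$ covers the adjacent pairs in $X\times Y$. Then the centers of cubes meeting both $X$ and $Y$ have $\nu^{\otimes d}$-measure at least
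$$\zeta:=\tfrac12n^{-56/\lambda}.$$

*Proof.* Put $t=7\ln n$, and let $q$ be the least even integer that is at least $16t$. Define functions $L,M$ on $\Omega$ by
$$L=3,\quad M=4p_0\quad\text{at level }0;\qquad L=\frac{3p_{j-1}^3}{p_j},\quad M=\frac{8p_j}{p_{j-1}^2}\quad\text{at level }j\ge1 .$$
Then $L\ge1$, $ML\le24p_0$ and $\mathbb E_\pi L\le4$.

Regard $M$ as a multiplication operator and set $\Delta=(\mathrm{Id}-E)M(\mathrm{Id}-E)$. We have $\|\Delta\|\le24p_0$. If $|\varphi|\le L$, then $|M(\varphi-E\varphi)|\le5ML\le120p_0$, so $|\Delta\varphi|\le240p_0$. Since $q=O(\ln n)$ and $p_0=(\ln n)^{-3}$, condition (3) holds for large $n$.

**Step 1: the rounding operator.** Define $P:L^2(\pi)\to L^2(\nu)$ by $(P\varphi)(z)=\mathbb E[\varphi(a)\mid z]$. We claim that
$$P^*P\preceq E+\Delta.\tag{6}$$
The operator $P$ preserves means and constants. It therefore suffices to show $\|\psi\|_2^2\le\mathbb E_\pi[M\varphi^2]$ when $E\varphi=0$ and $\psi=P\varphi$.

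A center $z=\pm j\ne0$ arises from one symbol $a$ of level $j-1$ and one symbol $a'$ of level $j$. The joint probabilities are $\alpha=\pi(a)p_{j-1}\ge p_{j-1}^2$ and $\beta\le p_j$. Hence
$$\nu(z)\psi(z)^2=\frac{(\alpha\varphi(a)+\beta\varphi(a'))^2}{\alpha+\beta}\le2\pi(a)p_{j-1}\varphi(a)^2+2\pi(a')\frac{p_j}{p_{j-1}^2}\varphi(a')^2 .$$
The sum over $z\ne0$ is at most $\frac12\mathbb E_\pi[M\varphi^2]$. Since $\psi$ has mean zero and $\nu(0)\ge\frac12$, Cauchy–Schwarz gives $\nu(0)\psi(0)^2\le\sum_{z\ne0}\nu(z)\psi(z)^2$. This proves (6).

**Step 2: a coupling and its heaviest pattern.** Apply the max-flow min-cut theorem to the bipartite adjacency graph on $X\times Y$, with vertex capacities $\mu$. By hypothesis, the maximum flow exceeds $e^{-t}$. Normalizing it gives a probability measure $\gamma$ on adjacent pairs in $X\times Y$ whose two marginals are at most $e^t\mu$.

A *pattern* is an event $\{\boldsymbol x_I=\boldsymbol a,\ \boldsymbol y_I=\boldsymbol b\}$, where $I\subseteq[d]$ and, for each $i\in I$, $|a_i-b_i|\le1$ and the larger level $\ell_i$ of $a_i,b_i$ is at least $1$. Its *weight* is $w=\prod_{i\in I}p_{\ell_i-1}^3$.

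Choose a pattern $F$ maximizing $\gamma(F)/w$. Comparing with the empty pattern and using both marginal bounds gives
$$w\le\gamma(F)\le e^t\prod_{i\in I}\sqrt{\pi(a_i)\pi(b_i)}\le e^t\prod_{i\in I}p_{\ell_i}^{1/2}=e^tw^{\lambda/6}.$$
Since $\lambda/6-1\ge\lambda/12$, it follows that
$$w\ge e^{-12t/\lambda}\ge e^{-t}.\tag{7}$$

**Step 3: the coordinates outside the pattern.** Let $m=d-|I|$. Let $f$ be the density, relative to $\pi^{\otimes m}$, of $\boldsymbol x_{I^c}$ under $\gamma(\cdot\mid F)$. By (7), $f\le e^t/\gamma(F)\le e^{2t}$.

Let $J\subseteq I^c$, and let $\boldsymbol a'\in\Omega^J$ have levels $j_i\ge1$. At most $3^{|J|}$ values of $\boldsymbol y_J$ are adjacent to $\boldsymbol a'$, and each extends $F$ to a larger pattern. Maximality of $F$ gives
$$\gamma(\boldsymbol x_J=\boldsymbol a'\mid F)\le\prod_{i\in J}3p_{j_i-1}^3=\prod_{i\in J}\pi(a_i')L(a_i').$$
The bound by the last product remains true if level-zero symbols are included, because $\pi L\ge1$ at level zero. So $f$ is spread with $D=e^{2t}$.

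By (6) and Lemma A.1,
$$\|P^{\otimes m}f\|_2^2\le e^{4t/q}\le e^{1/4}<4/3 .$$
The function $P^{\otimes m}f$ is a probability density. By Cauchy–Schwarz, its support has $\nu^{\otimes m}$-measure at least $3/4$. Every center in this support is within $\frac12$ of $\boldsymbol x_{I^c}$ for some $\boldsymbol x\in X$ with $\boldsymbol x_I=\boldsymbol a$. The same argument applies to $\boldsymbol y$. The two supports intersect in measure at least $\frac12$.

**Step 4: the coordinates in the pattern.** For $i\in I$, the symbols $a_i,b_i$ have the same sign. Let $z_i=\pm\ell_i$ with this sign, which is within $\frac12$ of both. By (7), this choice of $\boldsymbol z_I$ has probability at least
$$\prod_{i\in I}p_{\ell_i-1}^2=w^{2/3}\ge e^{-8t/\lambda}=n^{-56/\lambda}.$$
Combining it with any center in the intersection from Step 3 gives a cube meeting both $X$ and $Y$. ∎

### A.3 Proof of Proposition 4.1

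By (2), the set $Q^{-1}\mathbb Z\cap[-3R-1,R]$ has at most $n^2$ elements for large $n$. Each $f_i$ has at most $4n$ terms, chosen from at most $4n^3$ possible terms.

A *bracket* on $Z$ is a pair of functions $v\le u$ from $Z$ to $Q^{-1}\mathbb Z$ satisfying (1). It *encloses* $f$ if $v\le f\le u$ on $Z$. In that case $v\le f\le v+1$, since every point is adjacent to itself.

If $(v,u)$ is a bracket, so are $(-u,-v)$, the shifts $(v+c,u+c)$ for $c\in Q^{-1}\mathbb Z$, and all restrictions to subsets of $Z$. Brackets for the inputs and for $f_1,\dots,f_{i-1}$ therefore give a bracket $(v_\omega,u_\omega)$ for every possible term $\omega$ of $f_i$.

**Decoding.** Let $m=\lceil2/\zeta\rceil$ and $b=m\lceil\log_28n\rceil$. A *code* consists of lists $W_1,\dots,W_N$, where $W_i$ names $b$ possible terms of $f_i$, with repetition allowed. We turn a code into a tuple as follows.

Start with $Z=\Omega^d$ and the input brackets $(x_j,x_j)$. At step $i$, for a nonempty list $W$, put $v_W=\max_{\omega\in W}v_\omega$. Call a possible term $\omega$ *admissible for $W$* if some set of measure at most $n^{-5}$ covers
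$$\{(\boldsymbol x,\boldsymbol y)\in Z^2\text{ adjacent}:\ u_\omega(\boldsymbol x)>v_W(\boldsymbol y)+1\}.\tag{8}$$
Members of $W$ are admissible, since (8) is empty for them. An admissible term stays admissible when $W$ grows.

For every term admissible for $W_i$, choose the first such cover in a fixed ordering of the subsets of $\Omega^d$. Delete all these covers from $Z$, and set
$$v_i=v_{W_i},\qquad u_i=\max\{u_\omega:\omega\text{ was admissible for }W_i\}.$$
By construction, $(v_i,u_i)$ is a bracket on the new $Z$.

Each step deletes measure at most $4n^3\cdot n^{-5}$, so finally $\mu(Z)\ge1-4/n$. The resulting tuple, including $Z$, depends only on the code. There are at most $(4n^3)^{bN}=\exp(O(Nn^{56/\lambda}\ln^2n))$ codes.

**Encoding.** Fix a normal form, and suppose that the brackets built so far enclose $f_1,\dots,f_{i-1}$. It suffices to find a list $W_i$ of actual terms of $f_i$ for which every actual term of $f_i$ is admissible. Then $v_i\le f_i\le u_i$, and the induction continues.

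For a term $\omega$ and a center $\boldsymbol z$, let $U_\omega(\boldsymbol z)$ be the maximum of $u_\omega$ over the points of $Z$ in the cube of $\boldsymbol z$. If there are no such points, the value is $-\infty$. We claim that if $\omega$ is not admissible for a nonempty list $W$, then
$$\nu^{\otimes d}\Big\{\boldsymbol z:U_\omega(\boldsymbol z)>\max_{\omega'\in W}U_{\omega'}(\boldsymbol z)\Big\}\ge\zeta.\tag{9}$$

The function $v_W$ has values in $[-3R-1,R]$, so it takes at most $n^2$ values $\theta$. The collection (8) is the union, over these values, of the adjacent pairs in $X_\theta\times Y_\theta$, where
$$X_\theta=\{\boldsymbol x\in Z:u_\omega(\boldsymbol x)>\theta+1\},\qquad Y_\theta=\{\boldsymbol y\in Z:v_W(\boldsymbol y)=\theta\}.$$
For some $\theta$, these pairs have no cover of measure at most $n^{-7}$. By Lemma A.2, the cubes meeting both $X_\theta$ and $Y_\theta$ have measure at least $\zeta$.

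On such a cube, $U_\omega>\theta+1$. On the other hand, each point $\boldsymbol x\in Z$ of the cube is adjacent to some $\boldsymbol y\in Y_\theta$. So for every $\omega'\in W$,
$$u_{\omega'}(\boldsymbol x)\le v_{\omega'}(\boldsymbol y)+1\le\theta+1 .$$
This proves (9).

We now build $W_i$ in rounds. Let $\mathcal J$ be the set of actual terms not yet admissible; in the first round, let it contain all actual terms. Draw $\omega_0,\dots,\omega_m$ independently and uniformly from $\mathcal J$, and append $\omega_1,\dots,\omega_m$ to the list. For each $\boldsymbol z$, symmetry gives
$$\Pr\Big[U_{\omega_0}(\boldsymbol z)>\max_{1\le j\le m}U_{\omega_j}(\boldsymbol z)\Big]\le\frac1{m+1}\le\frac\zeta2 .$$
Integrating over $\boldsymbol z$ and applying (9) shows that $\omega_0$ is inadmissible for the enlarged list with probability at most $\frac12$. Thus some choice of $\omega_1,\dots,\omega_m$ leaves at most half of $\mathcal J$ inadmissible.

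Initially $|\mathcal J|\le4n$, so no term remains after $\lceil\log_28n\rceil$ rounds. Pad the list to length $b$ by repetition. ∎

### A.4 Completing the Proof

Draw $n$ independent points from $\mu$, with independent uniform labels. Two points fail to be at distance $2k+1$ with probability $(1-2p_k^2)^d\le e^{-2\sqrt d}$. By (2), all pairs are at distance $2k+1$ with probability $1-o(1)$.

Map the points to $\kappa\boldsymbol x+\frac12\boldsymbol 1$, where $\kappa=4r/(4k+1)$. Since $2r<(2k+1)\kappa\le12r/5<1$, the image is an $r$-separated dataset in $[0,1]^d$. If $\boldsymbol g$ is a net, then $\boldsymbol x\mapsto\boldsymbol g(\kappa\boldsymbol x+\frac12\boldsymbol 1)/\kappa$ is a net of the same size. Since $s\le2k$, a certified sample has margin greater than $2\epsilon/\kappa\ge1+\frac1{4k}$ in the unscaled coordinates. We work in those coordinates.

Take a net of size $N\le n^{1-60/\lambda}$, with logits $g_{N-1},g_N$. Apply Proposition 2.2(b) and then Proposition 4.1. On $Z$,
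$$-\tfrac1{8k}\le g_i-g_i(\boldsymbol 0)-v_i\le1+\tfrac1{8k}.$$
So, for a constant $c$, the functions $g_{N-1}-g_N$ and $v_{N-1}-v_N+c$ differ by at most $1+\frac1{4k}$. Every certified sample therefore either lies outside $Z$ or is labeled correctly by the rule $\mathbb I(v_{N-1}-v_N+c>0)$.

The function $v_{N-1}-v_N$ takes at most $2n^2$ values, so each tuple that occurs gives $O(n^2)$ rules. Summing over $N$ and using (2), all the pairs ($Z$, rule) lie in a family that does not depend on the data and has size
$$\exp\big(O(n^{1-4/\lambda}\ln^2n)\big)=e^{o(n)}.$$

For a fixed pair, each sample independently lies outside $Z$ or is labeled correctly with probability at most $\frac12+\frac2n\le0.505$. By Hoeffding's inequality, this happens for at least $0.51n$ samples with probability at most $e^{-n/20000}$. A union bound over the family proves Theorem 3.1. ∎

## B Proof of Theorem 3.2

Set $\tau=2r/(4k-1)$, so that $2\epsilon<\tau\le r$. We may assume that the samples are distinct and that both classes occur. We may also assume $\xi:=d^2/(rn)\le1$, since otherwise the bound $n+2$ suffices.

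### B.1 Finding Separated Boxes

**Lemma B.1.** For every nonempty finite $X\subset\mathbb R^d$, at least one of the following holds.

(a) An $\ell_\infty$-ball of radius $(2k-1)\tau$ contains at least half of $X$.

(b) For some $i$ and $\theta$, the sets $X^-=\{\boldsymbol x\in X:x_i\le\theta\}$ and $X^+=\{\boldsymbol x\in X:x_i\ge\theta+2\tau\}$ each have at least $|X|/(4d)$ points, and
$$|X^-|^{1/\Lambda}+|X^+|^{1/\Lambda}\ge|X|^{1/\Lambda}.$$

*Proof.* Let $\boldsymbol x$ be uniform on $X$. Let $\alpha_i$ be the smallest number with $\Pr[x_i\le\alpha_i]\ge2^{-\Lambda}$, and $\beta_i$ the largest with $\Pr[x_i\ge\beta_i]\ge2^{-\Lambda}$. If $\beta_i-\alpha_i\ge2\tau$ for some $i$, then (b) holds with $\theta=\alpha_i$, because $2^{-\Lambda}\ge1/(4d)$.

Otherwise put $z_i=(\alpha_i+\beta_i)/2$ for every $i$. Suppose that (a) fails for the ball centered at $\boldsymbol z$. Then more than a $1/(4d)$ fraction of $X$ lies beyond one of its faces, say the upper face in coordinate $i$; the lower face is symmetric.

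Let $a_j=\Pr[x_i>z_i+(2j-1)\tau]$. We have $a_1<2^{-\Lambda}$ and $a_k>1/(4d)=2^{-\Lambda^k}$. So $a_{j+1}\ge a_j^\Lambda$ for some $1\le j<k$. Take $\theta=z_i+(2j-1)\tau$. The two fractions are at least $1-a_j\ge\frac12$ and $a_{j+1}\ge a_k$, respectively, and
$$(1-a_j)^{1/\Lambda}+a_{j+1}^{1/\Lambda}\ge(1-a_j)+a_j=1 .\qquad∎$$

### B.2 Two Kinds of Detectors

**Ball detectors.** Suppose that the ball of radius $(2k-1)\tau$ around $\boldsymbol z$ contains a sample of one class. Every sample of the other class is at distance more than $2r-(2k-1)\tau=2k\tau$ from $\boldsymbol z$. Hence $2k\tau-\|\boldsymbol x-\boldsymbol z\|_\infty$ is a detector for the samples in the ball.

**Shared detectors.** Let the boxes $B_c=\prod_i[a_{c,i},b_{c,i}]$, for $c\in[M]$, be pairwise at distance at least $2\tau$. Define
$$G_c(\boldsymbol x)=\tau-\max_i\max\{a_{c,i}-x_i,\ x_i-b_{c,i}\},\qquad G=\max_cG_c .$$
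Then $G_c\ge\tau$ on $B_c$, and $G_c\le-\tau$ on the other boxes. For $c\in[M]$, $i\in[d]$ and $\theta\in r\mathbb Z\cap[-2r,1+2r]$, define
$$H^\pm_{c,i,\theta}(\boldsymbol x)=\min\{G_c(\boldsymbol x),\ \pm(x_i-\theta)\}.$$
There are $O(Md/r)$ of these functions.

Now take any samples $\boldsymbol x^c\in B_c$, one per box and all of the same class. Choose grid points $\theta^+_{c,i}\in[x_i^c+r,x_i^c+2r]$ and $\theta^-_{c,i}\in[x_i^c-2r,x_i^c-r]$. We claim that
$$\phi=\min\Big\{G,\ \min_{c,i,\pm}\big(-H^\pm_{c,i,\theta^\pm_{c,i}}\big)\Big\}\tag{10}$$
is a detector for $\{\boldsymbol x^1,\dots,\boldsymbol x^M\}$.

At $\boldsymbol x^c$ we have $G\ge\tau$. The selected functions $H$ of box $c$ are at most $-r\le-\tau$, and those of the other boxes are at most $-\tau$. So $\phi(\boldsymbol x^c)\ge\tau$.

Let $\boldsymbol y$ be a sample of the other class. If $G(\boldsymbol y)\le0$, then $\phi(\boldsymbol y)\le0$. Otherwise $G_c(\boldsymbol y)>0$ for some $c$. By separation, $|y_i-x_i^c|>2r$ for some $i$. Then one selected function $H$ is positive at $\boldsymbol y$, so $\phi(\boldsymbol y)<0$. This proves the claim.

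**Realization in five layers.** By Proposition 2.2(a), the following functions can be computed exactly on $[0,1]^d$, with one neuron each.

| Layer | Functions |
|---|---|
| 1 | $x_i$ and $-x_i$ |
| 2 | copies of $\pm x_i$; all $-G_c$; the negated ball detectors |
| 3 | all $-H^\pm_{c,i,\theta}$; $G$ for each family of boxes; copies of the negated ball detectors |
| 4 | $-\phi$ for each detector (10); copies of the negated ball detectors |
| 5 | for each class, the maximum of its detectors |

Apart from $O(d)$ neurons used once, a ball detector costs $O(1)$ neurons. A family of $M$ boxes with at most $b$ samples to cover in each costs $O(Md/r+b)$ neurons, where samples are repeated in the smaller boxes if necessary. Once all samples are covered, every margin is at least $\tau>2\epsilon$.

### B.3 Counting the Neurons

Let $S=n\xi^{\Lambda/(1+\Lambda)}\ge1$ and $\ell=\lceil\log_24d\rceil$. We cover each class in rounds. Let $X$ be its set of uncovered samples, and let $m=|X|$.

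If $m\le S$, give each sample its own ball detector and stop. Otherwise apply Lemma B.1 recursively to every part with more than $S$ points. Points inside the slabs are left for later rounds. If case (a) ever occurs, end the round with one ball detector, which covers at least $S/2$ new samples.

If case (a) never occurs, the final parts $X_c$ have sizes in $(S/(4d),S]$. Their bounding boxes are pairwise at least $2\tau$ apart, and
$$\sum_c|X_c|^{1/\Lambda}\ge m^{1/\Lambda}.$$
Group the parts into $\ell$ dyadic ranges of size. For some $b\in(S/(4d),S]$, there are $M\ge(m/S)^{1/\Lambda}/\ell$ parts with sizes in $(b/2,b]$. Shared detectors cover these parts, which contain at least $Mb/2$ samples, using $O(Md/r+b)$ neurons.

In either kind of round, the cost per newly covered sample is
$$O\Big(\frac{d^2}{rS}+\ell\Big(\frac Sm\Big)^{1/\Lambda}\Big).$$
List the samples of the class in reverse order of coverage. The $j$th sample is covered in a round with $m\ge j$. Since $\sum_{j\le n}j^{-1/\Lambda}\le n^{1-1/\Lambda}(1+\ln n)$, the total size is
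$$O\Big(d+S+\frac{nd^2}{rS}+n\Big(\frac Sn\Big)^{1/\Lambda}\log^2n\Big)=O\big(n\,\xi^{1/(1+\Lambda)}\log^2n\big).\qquad∎$$

## C Proof of Corollary 3.3

**Part 1.** Suppose that $s=o(\log\log d)$, and take $k=\lceil s/2\rceil\le s$. Since $\ln\ln n\le\sqrt{\ln d}$, we have $\lambda\ge(\sqrt{\ln d}/12)^{1/k}\to\infty$. Theorem 3.1 and the bound $\mathsf N\le n+2$ give $\mathsf N=n^{1-o(1)}$.

Conversely, suppose that $s\ge c\ln\ln d$ along a subsequence, for some $c>0$. With $k=\lfloor s/4\rfloor$, the quantity $\Lambda$ stays bounded. Since $d^2/(rn)=O(n^{-0.02})$, Theorem 3.2 gives $\mathsf N\le n^{1-\Omega(1)}$ along that subsequence.

**Part 2.** With $k=\lfloor s/4\rfloor$ we now have $\Lambda\to1$, so Theorem 3.2 gives $\mathsf N\le n^{1/2+o(1)}$.

The matching lower bound is a standard count. Fix $n$ distinct points of $\{0,1\}^d$; every labeling of them is $r$-separated. Apply Proposition 2.2(b) with $R=1$ and $Q=\lceil n/\epsilon\rceil=O(n^2)$. For nets of size $N\le n$, rounding changes the logit difference by at most $2\epsilon$. A fully certified labeling is therefore obtained by thresholding $f_{N-1}-f_N$.

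There are at most $(2Q+2)^{2N(N+d)}$ normal forms of size $N$, and each yields at most $n+1$ labelings. Hence
$$2^n\le n(n+1)(2Q+2)^{2\mathsf N(\mathsf N+d)} .$$
So $\mathsf N+d=\Omega(\sqrt{n/\ln n})$. Since $d=n^{o(1)}$, this gives $\mathsf N\ge n^{1/2-o(1)}$. ∎
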